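# Collisions versus Throughput for Random Access with Successive Interference Cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how few collisions a random access protocol with successive interference cancellation can have at a given throughput. The number of users is Poisson and feedback is unlimited. The receiver cancels decoded packets perfectly, but it cannot count the packets in a collision. Vogel, Deshpande, Stefanović and Kellerer computed this trade-off numerically for $d$-ary tree algorithms. We determine it over all protocols, up to a factor $1+T$ at throughput $T$. At $T=\log 2$, where the trees have $0.721$ collisions per packet, the optimum lies between $0.281$ and $0.478$. Our main result is that at throughput $1-\varepsilon$, all but a fraction $9/\log(1/\varepsilon)$ of the slots are collisions. We also construct a protocol with throughput $1-\varepsilon$ in which at least a fraction $\exp(-(4+o(1))\sqrt{\log(1/\varepsilon)})$ of the slots are successes. Hence no bound polynomial in $\varepsilon$ holds.

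**Index Terms:** random access, tree algorithms, successive interference cancellation, lower bounds, Poisson process.

## I. Introduction

In random access, users who cannot coordinate send packets to one access point (AP) over a slotted channel. With successive interference cancellation (SIC), the AP stores each collision and subtracts from it the packets that it decodes later. A collision can then deliver a packet, but it has to be stored and processed first.

Vogel, Deshpande, Stefanović and Kellerer [1] analysed the $d$-ary tree algorithm with SIC (SICTA). To leading order, its best throughput is $\log 2$, attained with $1/(2\log 2)$ collisions per packet. They found numerically that a 20% loss of throughput saves 39% of the collisions, and that this trade-off does not depend on $d$. We study how far it can be improved if the tree is replaced by any protocol for the same receiver.

Section II gives the model and the results, and Section III reviews earlier work. Section IV contains the proofs, and Section V states what remains open.

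### A. Overview of the contributions

All results concern a Poisson number of users and a receiver that cancels only decoded packets and cannot count colliding ones.

We first prove a lower bound on the number of collisions at every throughput $T<1$. A simple algorithm, in which many trees pool their branches, comes within a factor $1+T$ of it.

The harder question is what happens as $T\to1$. A success slot delivers a packet and needs no storage, so the AP would like to use its feedback to find sets that contain exactly one user. We prove that it can almost never do so without wasting slots: as $T\to1$, the fraction of collision slots tends to one. The proof turns configurations that give a success into configurations that give an idle slot with the same past. A coding argument bounds the total cost of these changes, however large the collisions are.

If slot occupancies are Poisson, then at throughput $1-\varepsilon$ the fraction of successes is at most about $\varepsilon\log(1/\varepsilon)$. One might expect this to be the truth in general. We show that it is not, by a protocol whose fraction of successes exceeds every power of $\varepsilon$. It uses the collisions themselves to locate users, and then polls them.

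## II. Results

### A. A mathematical model for protocols with SIC

The users are the points of a Poisson process $\Pi$ on a standard Borel space $\mathcal X$. Its intensity $\mu$ is non-atomic and has known total mass $n\in(0,\infty)$. We call the points *labels*. A label contains the user's arrival time and all its coin tosses.

In slot $t$, the AP names a measurable set $A_t\subset\mathcal X$, and the undecoded users in $A_t$ transmit. The slot is *idle*, a *success* or a *collision* if zero, one or at least two users transmit. The slot is then declared *open*, and the AP repeats the following step as long as it can:

> Take the first open slot $s$ for which $A_s$ contains at most one undecoded user. Decode that user, if there is one, and *close* the slot.

We call these steps the *cascade* of slot $t$. The AP learns the label of every decoded user. The history $\mathcal H_t$ lists the closings and decoded labels in the first $t$ cascades. Of a slot that stays open, the AP knows only that at least two of its users are undecoded.

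A *protocol* chooses $A_{t+1}$, or stops, as a measurable function of $\mathcal H_t$. It must stop almost surely, with all users decoded. This covers the trees of [1], with or without adaptive splitting, and puts no limit on feedback or memory.

Let $L,I,S,C$ be the expected numbers of slots, idle slots, successes and collisions. The *throughput* is $n/L$. We study
$$
c(T)=\inf\{C/n:\ n>0,\ \text{protocols with } n/L\ge T\}.
$$
Logarithms are natural, and $\log^+u=\max\{\log u,0\}$.

### B. Main results

For $T\in(0,1)$, set
$$
\gamma(T)=1+\frac{(1-T)\log(1-T)}{T}.
$$

**Theorem 1.** *In the model of Section II-A, the following hold.*

1. *For every $T\in(0,1)$,*
$$
\frac{\gamma(T)}{1+T}\le c(T)\le\gamma(T).
$$
*In particular, $c(T)\sim T/2$ as $T\to0$.*

2. *For every $n>0$ and $\varepsilon\in(0,1)$, every protocol with throughput at least $1-\varepsilon$ satisfies*
$$
\frac{C}{L}\ge1-\frac{9}{\log(1/\varepsilon)}.
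$$

3. *As $\varepsilon\to0$,*
$$
\exp\Big(-(4+o(1))\sqrt{\log(1/\varepsilon)}\Big)\le1-c(1-\varepsilon)\le\frac{9}{\log(1/\varepsilon)}.
$$

The first statement follows from Corollary 1 and Proposition 3, and the second is Corollary 2. The third follows from the second and Proposition 4. The lower bounds on $C$ hold for every $n$, and the constructions use large $n$.

For comparison, Lemma 3 gives the exact form of the curve computed numerically in [1]. Table I shows some values.

| Throughput $T$ | Best $d$-ary SICTA | Lower bound on $c(T)$ | Upper bound on $c(T)$ |
|---|---|---|---|
| $0.1$ | $0.205$ | $0.047$ | $0.052$ |
| $0.8\log2$ | $0.438$ | $0.225$ | $0.351$ |
| $\log 2$ | $0.721$ | $0.281$ | $0.478$ |
| $0.886$ | not attainable | $0.382$ | $0.721$ |
| $T\to0$ | $\sim1/\log(1/T)$ | $\sim T/2$ | $\sim T/2$ |
| $T\to1$ | not attainable | $\to1$ | $\to1$ |

*Table I: Collisions per packet. The second column uses the leading terms of [1].*

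## III. Background

### A. Tree algorithms

Tree algorithms go back to Capetanakis [2], and Yu and Giannakis [3] combined them with SIC. In $d$-ary SICTA, each user of a collision joins group $j$ with probability $p_j$, and the groups are resolved in order. Once at most one user of the collision is left, that user is recovered by cancellation and the remaining groups are skipped.

Write $\overline F(k)=\sum_{j>k}p_j$ and $H(p)=-\sum_jp_j\log p_j$. By [1, Theorem 1 and Table I], the leading terms of the numbers of slots and collisions per packet are
$$
\frac{\sum_{k=0}^{d-2}\overline F(k)}{H(p)}\qquad\text{and}\qquad\frac{1-p_d}{H(p)}. \tag{1}
$$
These omit a bounded oscillation. In particular, binary SICTA resolves $N$ users in $O(N+1)$ expected slots.

### B. Successive interference cancellation beyond trees

Coded slotted ALOHA approaches throughput one [4], and coded splitting trees [5] combine its ideas with trees. In a frame whose slots hold Poisson($\lambda$) many packets, a fraction $e^{-\lambda}$ of the slots is empty. Hence the throughput is at most $1-e^{-\lambda}$, which is the converse bound of Paolini, Liva and Chiani [6].

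The function $\gamma$ is the number of collisions per packet in a frame meeting that bound. We therefore regard the upper bound in Theorem 1(1) mainly as a benchmark and a tool.

### C. Related work

Without SIC, Pippenger [7] bounded the throughput by an entropy argument, and Molle [8] improved the bound with a genie. Proposition 1 is in the spirit of the former, and Lemma 2 is in the spirit of the latter. Pippenger also showed that throughput one can be approached without SIC if the receiver learns the number of colliding packets. Almost all slots are then successes, so Theorem 1(2) needs the assumption that the receiver cannot count.

Collision costs have been studied for obtaining a first success without SIC [9]. We know of no earlier lower bound on the number of collisions for general protocols with SIC. The rule in Section IV-E that discards a cell after one negative test is borrowed from group testing [10].

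## IV. Analysis

### A. The law of the undecoded users

We may assume $L<\infty$. A slot is *wasted* if it is closed without decoding a user. When the protocol stops, all slots are closed, so the expected number of wasted slots is $L-n$. Idle slots are wasted, hence $I\le L-n$.

At any moment, let $K$ be the union of the sets $A_s$ of the closed slots. The decoded users are exactly those in $K$. Let $\Gamma$ be the set of finite configurations in $\mathcal X\setminus K$ that have at least two points in the set $A_s$ of every open slot.

We use the Mecke formula [11, Theorem 4.4]. For measurable $G\ge0$, it states that
$$
\mathrm E\sum_{z_1,\dots,z_k\in\Pi\ \text{distinct}}G(z,\Pi)=\int\mathrm E\,G(z,\Pi\cup\{z_1,\dots,z_k\})\,\mu^k(\mathrm dz).
$$

**Lemma 1.** *Given $\mathcal H_t$, the undecoded users form a Poisson process of intensity $\mu$ on $\mathcal X\setminus K$, conditioned to lie in $\Gamma$.*

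*Proof.* Fix a possible history with decoded labels $z_1,\dots,z_k$. The configurations producing it are exactly the sets $\{z_1,\dots,z_k\}\cup\xi$ with $\xi\in\Gamma$.

Necessity is clear. For sufficiency, use induction over the steps of the AP. A slot that the history closes lies inside $K$, so it does not meet $\xi$. A slot that the history leaves open contains two points of $\xi$, so it cannot be closed at any step. Hence the same closings occur.

Apart from its labels, a history is one of countably many patterns of closings. On each pattern, the Mecke formula shows that, given the labels, $\xi$ has the law of $\Pi$ conditioned on $\Pi\cap K=\emptyset$ and $\Pi\in\Gamma$. ∎

Fix a history $\mathcal H_{t-1}$ after which slot $t$ is used. Let $Z>0$ be the unconditioned Poisson probability of $\Gamma$, and let $\Pi'$ be a Poisson process of intensity $\mu$ on $\mathcal X\setminus(K\cup A_t)$. Set
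$$
a_t=\mu(A_t\setminus K),\qquad \pi_t=\mathrm P(\text{slot }t\text{ is idle}\mid\mathcal H_{t-1})=\frac{e^{-a_t}\,\mathrm P(\Pi'\in\Gamma)}{Z}. \tag{2}
$$

Call slot $t$ *free* if the undecoded users outside $A_t$ already form a configuration in $\Gamma$. By Lemma 1,
$$
\mathrm P(\text{slot }t\text{ is free and has }k\text{ users}\mid\mathcal H_{t-1})=\pi_t\,\frac{a_t^k}{k!}. \tag{3}
$$
A success that is not free is *tied*. We write $S=S_{\rm free}+S_{\rm tied}$ accordingly. By (3), $S_{\rm free}=\mathrm E\sum_t\pi_ta_t$.

### B. A lower bound at every throughput

**Lemma 2.** *We have $S_{\rm tied}\le C$. Moreover, for every $\lambda>0$,*
$$
S_{\rm free}\le e^{-\lambda}(L-S_{\rm tied})+(\lambda-1)I. \tag{4}
$$

*Proof.* The user of a tied success lies in an open slot with exactly two undecoded users. That slot is a collision, and it is closed in the cascade of the success. Each collision is closed once, so $S_{\rm tied}\le C$.

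By (3), $\pi_te^{a_t}$ is the conditional probability that slot $t$ is free. Hence $\mathrm E\sum_t\pi_te^{a_t}\le L-S_{\rm tied}$. Now multiply the inequality $a_t\le e^{a_t-\lambda}+\lambda-1$ by $\pi_t$, sum over $t$ and take expectations. ∎

**Corollary 1.** *If $n/L\ge T$, then $C/n\ge\gamma(T)/(1+T)$.*

*Proof.* Take $\lambda=-\log(1-T)$, so that $\lambda\ge T$. By (4),
$$
C=L-I-S_{\rm free}-S_{\rm tied}\ge T(L-S_{\rm tied})-\lambda I.
$$
Using $S_{\rm tied}\le C$, $I\le L-n$ and $L\le n/T$, we obtain
$$
(1+T)C\ge\lambda n-(\lambda-T)L\ge\Big(\lambda-\frac{\lambda-T}{T}\Big)n=\gamma(T)\,n.\qquad∎
$$

### C. Throughput close to one

Lemma 2 allows half of all slots to be tied successes, even when no slot is idle. To exclude this, we assign a cost to each success.

If user $z$ is decoded by closing slot $s$, put $m(z)=\mu(A_s\setminus K)$, with $K$ taken just before that closing. These sets are disjoint, so $\sum_zm(z)\le n$.

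Suppose that slot $t$ is a success with user $z$. Let $u_t$ be the number of slots that, just before slot $t$, are open, contain $z$, and have two or three undecoded users. Define
$$
\kappa_t=u_t\log3+\sum_{v\text{ decoded in the cascade of }t}\log^+\frac1{m(v)}.
$$
Call the success *clean* if no slot is wasted in its cascade.

**Proposition 1.** *Every protocol satisfies $\mathrm E\sum_{z\in\Pi}\log^+(1/m(z))\le6L\log2$.*

**Proposition 2.** *Every protocol satisfies $\mathrm E\sum_{t\text{ clean success}}e^{-\kappa_t}\le S_{\rm free}$.*

We first deduce the second statement of Theorem 1.

**Corollary 2.** *If $n/L\ge1-\varepsilon$, then $L-C\le9L/\log(1/\varepsilon)$.*

*Proof.* Put $\lambda=\log(1/\varepsilon)$. We may assume $\lambda>9$. Since $I\le L-n\le\varepsilon L$, inequality (4) gives $S_{\rm free}\le\lambda\varepsilon L$.

Whenever a slot is counted in some $u_t$, its number of undecoded users drops. So it is counted at most twice in $\sum_tu_t$. By Proposition 1,
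$$
\mathrm E\sum_{t\text{ success}}\kappa_t\le(2\log3+6\log2)L\le6.4\,L.
$$

The inequality $1+y\le e^y$, with $y=\lambda-\log\lambda-\kappa_t$, gives
$$
1+\lambda-\log\lambda\le\kappa_t+\frac{e^{-\kappa_t}}{\lambda\varepsilon}.
$$
Sum this over the clean successes, whose expected number we denote by $S_{\rm clean}$. Proposition 2 yields
$$
(1+\lambda-\log\lambda)\,S_{\rm clean}\le7.4\,L.
$$
As $\log\lambda\le1+\lambda e^{-2}$, it follows that $S_{\rm clean}\le8.6\,L/\lambda$.

Every other slot that is not a collision has a wasted slot in its own cascade. The expected number of such slots is therefore at most $\varepsilon L\le L/(e\lambda)$. Finally, $8.6+1/e<9$. ∎

**Proof of Proposition 1.** Colour the users red or blue by fair coins that the protocol does not see. The two colours form independent Poisson processes of intensity $\mu/2$. The colouring lets us describe when a slot closes at bounded average cost, whatever its size.

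Slot $t$ becomes *ripe* at the first moment, from its reception on, at which it contains at most one undecoded blue user. Let $r_t$ be the number of its undecoded red users at that moment.

Given $\Pi$, list the users of slot $t$ in the reverse of the order in which they are decoded. Then $r_t$ counts the red users before the second blue one, or all red users if there is no second blue one. Hence $\mathrm E[r_t\mid\Pi]\le2$, and
$$
\mathrm E\sum_t(r_t+1)\le3L. \tag{5}
$$

An observer who knows the blue users can replay the protocol by asking questions. Whenever a slot becomes ripe, the observer asks for $r_t$. From then on it can track the numbers of undecoded red and blue users in that slot. Only ripe slots can close, so the observer always knows which slot $s$ closes next. It also knows whether this closing yields nothing, a known blue user or a red user. In the last case it asks for the label, which lies in the known set $A_s\setminus K$.

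Fix the blue users and $\eta\in(0,1)$, and answer the questions at random:

- Answer $r$ with probability $2^{-r-1}$.
- Draw a requested label from $A_s\setminus K$ with the sub-probability density $1/\max\{\mu(A_s\setminus K),\eta\}$ with respect to $\mu$.

Abort if the answers become inconsistent. The terminating sequences of answers have total mass at most one.

Let $R_k$ be the set of tuples $(z_1,\dots,z_k)$ such that, if these are the red users, the protocol stops after decoding them in this order. Each such tuple, with its true values $r_t$, is a terminating sequence of answers. Writing $m_\eta=\max\{m,\eta\}$, we get
$$
\sum_{k\ge0}\int_{R_k}\prod_t2^{-r_t-1}\prod_{i=1}^k\frac1{m_\eta(z_i)}\,\mu^k(\mathrm dz)\le1.
$$
The red process, listed in decoding order, has density $e^{-n/2}2^{-k}\le e^{-n/2}$ on $R_k$. Therefore
$$
\mathrm E\Big[e^{n/2}\prod_t2^{-r_t-1}\prod_{z\text{ red}}\frac1{m_\eta(z)}\Big]\le1.
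$$

Apply Jensen's inequality and (5). Since $m(z)$ does not depend on the colours,
$$
\frac12\,\mathrm E\sum_{z\in\Pi}\log\frac1{m_\eta(z)}\le3L\log2-\frac n2.
$$
Now $\log^+(1/m_\eta)\le\log(1/m_\eta)+m$ and $\sum_zm(z)\le n$. Hence $\mathrm E\sum_z\log^+(1/m_\eta(z))\le6L\log2$. Let $\eta\downarrow0$ and use monotone convergence. ∎

**Proof of Proposition 2.** The idea is to delete the successful user and add one point to each open slot that is left with too few users.

Fix $\mathcal H_{t-1}$ and a label $z\in A_t\setminus K$. Let $B_1,\dots,B_j$ be the sets $A_s\setminus(K\cup A_t)$, where $s$ runs over the open slots with $z\in A_s$. For a function $G\ge0$ on configurations in $\mathcal X\setminus(K\cup A_t)$, define
$$
U_iG(\xi)=\begin{cases}0&\text{if }|\xi\cap B_i|=0,\\[2pt] \frac13\int_{B_i}G(\xi\cup\{y\})\,\mu(\mathrm dy)&\text{if }|\xi\cap B_i|=1,\\[2pt] \frac13G(\xi)&\text{if }|\xi\cap B_i|=2,\\[2pt] G(\xi)&\text{if }|\xi\cap B_i|\ge3.\end{cases}
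$$
By the Mecke formula, the second case contributes $\frac23\mathrm E[G(\Pi');\,|\Pi'\cap B_i|=2]$ to $\mathrm E\,U_iG(\Pi')$. Thus
$$
\mathrm E\,U_iG(\Pi')=\mathrm E[G(\Pi');\,|\Pi'\cap B_i|\ge2]\le\mathrm E\,G(\Pi').
$$
Iterating gives
$$
\mathrm E\,[U_1\cdots U_j\mathbf 1_\Gamma(\Pi')]\le\mathrm P(\Pi'\in\Gamma). \tag{6}
$$

Suppose that the undecoded users are $\xi\cup\{z\}\in\Gamma$, and that they make slot $t$ a clean success. We claim that
$$
U_1\cdots U_j\mathbf 1_\Gamma(\xi)\ge e^{-\kappa_t}. \tag{7}
$$

Each $B_i$ contains at least one point of $\xi$, and each open slot not containing $z$ contains at least two. In the expansion of the left-hand side, step $i$ adds a point to $B_i$ exactly when $B_i$ currently has one. So every resulting configuration lies in $\Gamma$. Points are only ever added, and therefore step $i$ contributes a factor of at least

- $\frac13\min\{\mu(B_i),1\}$ if $|\xi\cap B_i|=1$;
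- $\frac13$ if $|\xi\cap B_i|=2$;
- $1$ otherwise.

The first two cases occur $u_t$ times in total. In the first case, the corresponding slot is closed in the cascade of $t$, after slot $t$ itself. As the success is clean, this closing decodes a user $v_i$, and $m(v_i)\le\mu(B_i)$. Different slots decode different users. This proves (7).

By Lemma 1, followed by (7), (6) and (2),
$$
\mathrm E\big[\mathbf 1\{t\text{ is a clean success}\}\,e^{-\kappa_t}\mid\mathcal H_{t-1}\big]\le\frac{e^{-a_t}}Z\int_{A_t\setminus K}\mathrm P(\Pi'\in\Gamma)\,\mu(\mathrm dz)=\pi_ta_t.
$$
Summing over $t$ and taking expectations completes the proof. ∎

### D. Pooled trees

We now turn to constructions. A *batch* is a set of users specified through their labels. Each algorithm run on a batch uses fresh coins.

A subroutine may ignore that one of its users has been decoded through other slots. The AP knows that user's label, so it can compute the feedback the subroutine would have seen. The user's silence cannot increase the number of collisions.

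**Proposition 3.** *Fix $\lambda,\eta,\nu>0$. Consider batches of random size $N$ with $\mathrm E|N-\nu b|=o(b)$ as $b\to\infty$, where $\nu$ and $b$ are known. There is an algorithm that decodes the whole batch, and whose expected numbers of slots and collisions are at most*
$$
\Big(\frac1{1-e^{-\lambda}}+\eta\Big)\nu b+o(b)\qquad\text{and}\qquad\big(\gamma(1-e^{-\lambda})+\eta\big)\nu b+o(b).
$$

Take the batch of all users and let $\lambda$ decrease to $-\log(1-T)$, with $\eta$ small enough. This gives $c(T)\le\gamma(T)$.

*Proof.* Fix $d$. The algorithm of depth $0$ is binary SICTA.

The algorithm of depth $k+1$ opens a frame of $\lceil\nu b/\lambda\rceil$ slots. Each user transmits in one uniformly chosen slot and picks a uniform group in $\{1,\dots,d\}$. Then, for $j=1,\dots,d$, the still undecoded users of group $j$, from all slots together, form one batch. This batch is resolved by the algorithm of depth $k$.

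A user of group $j$ enters the $j$-th batch exactly when its slot contains another user from a group $j'\ge j$. The probability that a given user enters this batch therefore tends to
$$
\beta_j=\frac1d\big(1-e^{-\lambda(d-j+1)/d}\big).
$$
Adding or removing one user changes the size $N_j$ of the batch by at most two. By the Efron–Stein inequality, its variance given $N$ is $O(N)$. Hence $\mathrm E|N_j-\beta_j\nu b|=o(b)$, and the recursion applies with $\beta_j\nu$ in place of $\nu$.

Put $\beta=\sum_j\beta_j<1$. By induction, depth $k$ uses at most $\ell_k\nu b+o(b)$ slots and $c_k\nu b+o(b)$ collisions, where $\ell_0,c_0<\infty$ and
$$
\ell_{k+1}=\frac1\lambda+\beta\ell_k,\qquad c_{k+1}=\frac{1-(1+\lambda)e^{-\lambda}}\lambda+\beta c_k.
$$
Let $k\to\infty$ and then $d\to\infty$. Since $1-\beta\to(1-e^{-\lambda})/\lambda$, the two limits are
$$
\frac1{1-e^{-\lambda}}\qquad\text{and}\qquad\frac{1-(1+\lambda)e^{-\lambda}}{1-e^{-\lambda}}=\gamma(1-e^{-\lambda}).\qquad∎
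$$

### E. Locating users before polling them

**Proposition 4.** *As $\varepsilon\to0$, there are protocols, for sufficiently large $n$ depending on $\varepsilon$, with*
$$
L\le(1+\varepsilon)n\qquad\text{and}\qquad S\ge n\exp\big(-(4+o(1))\sqrt{\log(1/\varepsilon)}\big).
$$

Since $C\le L-S$, and $\varepsilon$ is negligible next to this exponential, the proposition gives the lower bound in Theorem 1(3).

The mechanism is as follows. Put a small set of labels, called a cell, into a slot with Poisson($x$) many other users. If the cell is empty, the slot closes with probability $(1+x)e^{-x}$. If the cell holds one user, the slot closes only with probability $e^{-x}$. Repeating this test removes empty cells $1+x$ times faster than it decodes occupied ones.

*Proof.* Set
$$
x=\sqrt{\log(1/\varepsilon)},\qquad D=\lceil2xe^x\rceil,\qquad h=\Big\lfloor\frac1{2D\varepsilon}\Big\rfloor,\qquad\theta=h\varepsilon.
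$$
For small $\varepsilon$, we have $1/(4D)\le\theta\le1/(2D)$.

*One block.* The *cells* of a block are the points of the grid $\{1,\dots,h\}^D$. A *line* is a set of $h$ cells that agree in all but one coordinate. There are $M=Dh^{D-1}$ lines and $Mh/D$ cells, and each cell lies on $D$ lines.

By partitioning the labels, give each cell Poisson($\varepsilon$) many users. Give each line Poisson($x^2$) many *early fillers* and Poisson($x$) many *late fillers*. The block has $M(x^2+x+\theta/D)$ users on average.

We first allow an idealised operation, which we implement at the end of the proof. Every user holds a uniform key in $[0,1]$. To *release* a set of users is to go through it in key order and let each still undecoded user transmit alone. Release slots are never wasted, and we do not count them as successes.

The block is processed in four steps.

1. Each line gets one slot, in which its fillers and the users of its cells transmit.
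2. The early fillers are released.
3. The cells are visited in turn. A cell is *polled*, meaning that it gets a slot of its own, unless one of its lines has been closed.
4. All remaining users are released.

*Wasted lines.* A line has no filler with probability at most $e^{-x^2}=\varepsilon$.

Suppose that a line $s$ has a filler and is wasted. Its slot was not idle, so two of its users were decoded through other slots within one cascade. Each user decoded in a cascade, except the first, is decoded from a slot containing a user decoded earlier in that cascade. So the two users are joined by a path of users in which consecutive ones share a slot other than $s$. A shortest such path contains no filler, because a filler shares only one slot with other users.

Consequently, one of the following holds.

- Some cell of $s$ has at least two users.
- There are $k\ge3$ distinct occupied cells $w_1,\dots,w_k$, with consecutive ones on a common line, of which exactly $w_1$ and $w_k$ lie on $s$.

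In the second case $w_{k-1}$ determines $w_k$, since a cell outside $s$ shares a line with at most one cell of $s$. So there are at most $h(Dh)^{k-2}$ such sequences. The two cases together have probability at most
$$
\frac{h\varepsilon^2}2+\sum_{k\ge3}h(Dh)^{k-2}\varepsilon^k=\theta\varepsilon\Big(\frac12+\sum_{k\ge3}(D\theta)^{k-2}\Big)\le\varepsilon.
$$
Thus at most $2\varepsilon M$ lines are wasted on average.

*Wasted polls.* No line of a polled cell has been closed, so none of its users has been decoded. A wasted poll therefore belongs to a cell with no user or with at least two. There are on average at most $(Mh/D)\varepsilon^2/2\le\varepsilon M$ cells of the second kind.

A line with no occupied cell and at most one late filler is closed by the end of step 2. The $D$ lines through a cell are disjoint apart from that cell. For small $\varepsilon$, we have $e^{-\theta}(1+x)\ge x$. Hence a given empty cell is polled with probability at most
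$$
\big(1-e^{-\theta}(1+x)e^{-x}\big)^D\le\exp(-Dxe^{-x})\le e^{-2x^2}=\varepsilon^2.
$$
This gives at most $\varepsilon M$ idle polls on average. In total, at most $4\varepsilon M$ slots are wasted, which is at most $4\varepsilon/x^2$ per user.

*Successes.* Suppose that a cell has exactly one user, and that each of its lines has a late filler and no other occupied cell. Before the cell is visited, this user and these fillers occur only in these $D$ lines. Each of the lines contains at least two of them, so none can be the first to close. Hence the cell is polled, and the poll is a success.

This event has probability at least
$$
\varepsilon e^{-\varepsilon}e^{-D\theta}(1-e^{-x})^D=\varepsilon\,e^{-(2+o(1))x}.
$$
Multiply by the number $Mh/D$ of cells, and use $\theta/D\ge1/(4D^2)=e^{-(2+o(1))x}$. We obtain at least $Me^{-(4+o(1))x}$ successful polls on average. Dividing by the mean number of users in the block leaves $e^{-(4+o(1))x}$ per user.

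*Implementing a release.* Fix $\varepsilon$ and run $b$ independent blocks together. Replace each release by $d$ rounds. In round $j$, take the undecoded users of the released set whose keys lie in $((j-1)/d,j/d]$. These users, from all blocks, form one batch. Resolve it by Proposition 3, with $\lambda$ so large that it costs at most $1+\eta$ slots per user, up to $o(b)$.

At the end of a round, the decoded users of a block are those that SIC yields from the earlier decoded users and the batch. This set does not depend on the order of decoding. The blocks therefore evolve independently and with the same law. By the law of large numbers, each batch size satisfies the hypothesis of Proposition 3, with a constant $\nu$ that can be computed in advance.

If no two keys of a block lie in the same interval, the block evolves exactly as in the idealised protocol. The probability of this tends to one as $d\to\infty$. In every case, the total number of line slots, polls and batch members of a block is at most $M+h^D$ plus its number of users. By dominated convergence, the expected numbers of these, and of successful polls, tend to their idealised values.

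Since $4\varepsilon/x^2<\varepsilon$, we may choose $\eta$ small, then $d$ large, and then $b$ large, to obtain both assertions. ∎

### F. The curve for $d$-ary trees

We finish by proving the independence of $d$ that was observed numerically in [1]. Let $H_2$ be the binary entropy function, and let $H_2^{-1}$ be its inverse on $[0,1/2]$.

**Lemma 3.** *Let $d\ge2$ and $0<T\le\log2$, and measure performance by the leading terms (1). The least number of collisions per packet of $d$-ary SICTA with throughput at least $T$ is $H_2^{-1}(T)/T$.*

*Proof.* Groups of probability zero at the end of $p$ do not affect the argument, so we omit terms with $\overline F(k)=0$. Put $q_k=p_{k+1}/\overline F(k)$ for $0\le k\le d-2$. The chain rule for entropy gives $H(p)=\sum_k\overline F(k)H_2(q_k)$. Also $1-p_d=\sum_k\overline F(k)q_k$.

Average with weights proportional to $\overline F(k)$, and let $\bar q$ be the average of the $q_k$. The throughput $T'$ is the average of the $H_2(q_k)$, and there are $\bar q/T'$ collisions per packet.

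By concavity, $T\le T'\le H_2(\bar q)$, so $\bar q\ge H_2^{-1}(T)$. Since $q/H_2(q)$ is increasing,
$$
\frac{\bar q}{T'}\ge\frac{\bar q}{H_2(\bar q)}\ge\frac{H_2^{-1}(T)}T.
$$
Equality holds when every $q_k$ equals $H_2^{-1}(T)$. ∎

## V. Discussion and Conclusion

In our model, the collision rate of $d$-ary SICTA at throughput $\log 2$ can be lowered by a factor of $1.5$, but not by a factor of $2.6$. The optimal trade-off is asymptotic to $T/2$ at low throughput and tends to one collision per packet at high throughput. It approaches one more slowly than any power of $1-T$.

Two gaps remain. We have not determined $c(T)$ exactly at any fixed $T$, and the two bounds in Theorem 1(3) do not match. We expect the true order of $1-c(1-\varepsilon)$ to be $\exp(-\Theta(\sqrt{\log(1/\varepsilon)}))$, but we have no proof. Our lower bounds also do not cover receivers that decode several packets at once or subtract undecoded signals from each other.

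## References

[1] Q. Vogel, Y. Deshpande, Č. Stefanović and W. Kellerer, "Analysis of $d$-ary tree algorithms with successive interference cancellation," *J. Appl. Probab.*, 2024; arXiv:2302.08145.

[2] J. Capetanakis, "Tree algorithms for packet broadcast channels," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[3] Y. Yu and G. B. Giannakis, "High-throughput random access using successive interference cancellation in a tree algorithm," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[4] K. R. Narayanan and H. D. Pfister, "Iterative collision resolution for slotted ALOHA: An optimal uncoordinated transmission policy," *Proc. ISTC*, 2012.

[5] J. H. Sørensen, Č. Stefanović and P. Popovski, "Coded splitting tree protocols," *Proc. IEEE ISIT*, 2013; arXiv:1301.7232.

[6] E. Paolini, G. Liva and M. Chiani, "Coded slotted ALOHA: A graph-based method for uncoordinated multiple access," *IEEE Trans. Inf. Theory*, vol. 61, 2015; arXiv:1401.1626.

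[7] N. Pippenger, "Bounds on the performance of protocols for a multiple-access broadcast channel," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[8] M. L. Molle, "On the capacity of infinite population multiple access protocols," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[9] U. Biswas and M. Young, "Dynamic wakeup under costly collisions," arXiv:2609.35662, 2026.

[10] M. Aldridge, O. Johnson and J. Scarlett, "Group testing: An information theory perspective," *Found. Trends Commun. Inf. Theory*, vol. 15, 2019.

[11] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.
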